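\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\domain}{\R^d\times\R_0^+}

\title{A Criterion for Strong Solvability of Degenerate SDEs\\ with Discontinuous Drift and No Regularity in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
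We consider multidimensional stochastic differential equations with locally bounded coefficients that are only measurable in time. The diffusion coefficient $\beta$ is locally Lipschitz in space and may degenerate. We prove that there is a unique maximal strong solution from every starting point if the drift $\alpha$ satisfies, locally, the inequality $|\int\alpha\,\partial_i\varphi|\le L\int(|\varphi|+|\beta^\top\nabla\varphi|)$ for all test functions $\varphi$, and is given suitable values at its non-Lebesgue points. The inequality means Lipschitz continuity when $\beta=0$, and it is automatic when $\beta$ is elliptic. It also holds, and no values have to be changed, when $\alpha$ is piecewise Lipschitz with jumps across finitely many moving, possibly intersecting Lipschitz hypersurfaces transversal to the noise. This extends a theorem of Shardin and Sz\"olgyenyi and later results for smooth hypersurfaces. An example shows that H\"older continuity of the hypersurface, even of every order below one, is not enough. We apply the result to threshold strategies for an energy storage facility.
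\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about strong solutions of stochastic differential equations (SDEs) with a discontinuous drift $\alpha$ and a degenerate diffusion coefficient $\beta$. The two features meet in stochastic control. A threshold strategy makes the drift jump, and the controlled quantity often carries no noise of its own.

Shardin and Sz\"olgyenyi \cite{SS} encounter such an equation in the management of an energy storage facility under partial information. They prove existence and uniqueness \cite[Theorem 4.5]{SS} for a drift that jumps across one moving hypersurface $\{f(x,t)=0\}$ to which the noise is nowhere parallel. They take $f$ of class $C^{3,5,3}$, and they take $\beta$ and the two branches of $\alpha$ of class $C^{1,3,2}$. The three indices count derivatives in $x_1$, in $(x_2,\dots,x_d)$, and in $t$. Later work on autonomous equations \cite{LS,MRY} allows Lipschitz $\beta$, but needs a $C^4$ hypersurface and a normalized jump of class $C^3$. In all of these papers the smoothness is used to build a change of variables that removes the jump.\\

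Our main contribution, Theorem \ref{thm:main}, replaces the geometric hypotheses by the inequality
\begin{equation}\label{eq:key}
\Bigl|\int\alpha(x,t)\,\partial_i\varphi(x)\,dx\Bigr|\le L\int\bigl(|\varphi(x)|+|\beta(x,t)^\top\nabla\varphi(x)|\bigr)\,dx\,,\qquad i=1,\dots,d\,,
\end{equation}
which is imposed locally and at each time separately. The coefficients are locally bounded and Borel, and $\beta$ is locally Lipschitz in $x$. Since \eqref{eq:key} does not see null sets, while a degenerate diffusion may live on one, the theorem concerns an explicit version of $\alpha$.

Theorem \ref{thm:concrete} treats two classes of drifts, and their sums, for which no change of version is needed. The first consists of piecewise Lipschitz drifts with jumps across finitely many transversal Lipschitz hypersurfaces. These may touch or cross, and they may move in a merely measurable way. The second consists of drifts that are only Borel in some quantities on which the noise acts non-degenerately. Thus one criterion covers the hypersurface theorems of \cite{SS,LS,MRY}, It\^o's theorem, and the Zvonkin--Veretennikov theorem for Lipschitz $\beta$. Proposition \ref{prop:sharp} shows that Lipschitz regularity of the hypersurfaces is optimal in the H\"older scale.\\

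The proof does not transform the equation. An energy estimate shows that the flows of the mollified equations are H\"older continuous, uniformly in the mollification. An averaging estimate shows that every solution follows these flows closely over short times. Several ingredients are borrowed. Energy estimates for moments of derivatives were used for additive noise by Beck, Flandoli, Gubinelli, and Maurelli \cite{BFGM}, and the degenerate energy $\int|\beta^\top\nabla\varphi|^2$ is central in Le Bris and Lions \cite{LBL}. Lemma \ref{lem:dec} uses a commutator bound of the kind found in \cite{DL}. Freezing the diffusion coefficient over one short step is the method of Fournier and Printems \cite{FP}, see also \cite{Rom}. We combine it with a martingale decomposition as in \cite{Le}, and with a log-determinant bound known from least squares theory \cite{LW}, which is what removes regularity in time. Deducing uniqueness from a H\"older flow by telescoping is the idea of Shaposhnikov \cite{Sha}.\\

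Section \ref{sec:model} recalls the storage model. Section \ref{sec:result} states the results and compares them with the literature; it can be read on its own. Section \ref{sec:appl} returns to the storage model, and Section \ref{sec:outlook} lists open questions. The results of Section \ref{sec:result} are proved in Appendices \ref{app:main} and \ref{app:concrete}.

\section{The energy storage model}\label{sec:model}

In the two-regime model of \cite{SS} the state consists of the energy price $S$, the storage level $Q\in[\underline q,\overline q]$, and the conditional probability $\pi\in[0,1]$ of the first regime. Under a threshold strategy it evolves on $[0,T]$ according to
\begin{equation}\label{eq:storage}
\begin{aligned}
dS_t&=\kappa\bigl(\mu_1\pi_t+\mu_2(1-\pi_t)+K(t)-S_t\bigr)\,dt+\sigma\,dW_t\,,\\
dQ_t&=\bigl(\underline u(Q_t)\1_{\{S_t\ge\underline b(Q_t,\pi_t,t)\}}+\overline u(Q_t)\1_{\{S_t\le\overline b(Q_t,\pi_t,t)\}}\bigr)\,dt\,,\\
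d\pi_t&=\bigl(\lambda_{11}\pi_t-\lambda_{22}(1-\pi_t)\bigr)\,dt+\gamma(\pi_t)\,dW_t\,,
\end{aligned}
\end{equation}
where $\gamma(\nu)=\frac\kappa\sigma(\mu_1-\mu_2)\nu(1-\nu)$. Here $W$ is a scalar Brownian motion, $\kappa,\sigma>0$, $\mu_1>\mu_2$, $\lambda_{11},\lambda_{22}\le0$, and $K$ describes seasonal effects. The rates $\underline u\le0\le\overline u$ satisfy $\underline u(\underline q)=\overline u(\overline q)=0$.

The strategy can be used only if \eqref{eq:storage} has a solution. In \cite[Proposition 5.1]{SS} this is shown for separated switching levels $\underline b,\overline b$ of class $C^{5,3}$, under a non-parallelity condition. Levels computed on a grid, however, are typically piecewise linear in the state and piecewise constant in time. This motivates the weak regularity assumptions below.

\section{Existence and uniqueness result}\label{sec:result}

Let $\alpha:\domain\to\R^d$ and $\beta:\domain\to\R^{d\times m}$ be Borel. Let $W$ be an $m$-dimensional Brownian motion with respect to a filtration $(\cF_t)$ satisfying the usual conditions. We study
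\begin{equation}\label{eq:sde}
dX_t=\alpha(X_t,t)\,dt+\beta(X_t,t)\,dW_t\,,\qquad X_0=x\,.
\end{equation}
A \emph{maximal solution} is a continuous adapted process on $[0,\lim_R\tau_R)$ that solves the equation up to each of the times $\tau_R=\inf\{t:|X_t|\ge R\}\wedge R$. We say that there is a \emph{unique maximal strong solution} if on every such filtered space there is exactly one maximal solution, and it is adapted to the augmented filtration of $W$.\\

For bounded measurable $\alpha$ and bounded, Lipschitz, uniformly elliptic $\beta$, strong solvability goes back to Zvonkin \cite{Zv} and Veretennikov \cite{V81}. In \cite{V84} ellipticity is required only in some variables, and the coefficients are twice differentiable in the others. Non-parallelity of the noise and the discontinuity was introduced by Leobacher, Sz\"olgyenyi, and Thonhauser \cite{LST}. It was carried over to time-dependent equations in \cite{SS}, to piecewise Lipschitz drifts by Leobacher and Sz\"olgyenyi \cite{LS}, and to equations with jumps in \cite{PSX}. The most recent form of the result for \eqref{eq:sde} that we know is due to M\"uller-Gronbach, Rauh\"ogger, and Yaroslavtseva \cite[Theorem 1]{MRY}, who also close gaps in earlier proofs. It concerns autonomous equations and an orientable $C^4$ hypersurface of positive reach.

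Other results go in directions that we do not cover. Champagnat and Jabin \cite{CJ} allow degenerate noise and Sobolev coefficients, given integrability bounds on the density of the solution. Krylov and R\"ockner \cite{KR} allow singular drifts for non-degenerate noise, and Chaudru de Raynal \cite{CdR} treats H\"older drifts in hypoelliptic systems.\\

We write $B_R$ for the open ball of radius $R$ about the origin and $\beta_1,\dots,\beta_m$ for the columns of $\beta$. Gradients, Jacobians $D$, and convolutions always refer to the space variable.

\begin{assumption}\label{ass:main}
For every $R\ge1$ there is a constant $L$ such that, for all $t\in[0,R]$,
\begin{enumerate}
\item[(a1)] $\alpha(\cdot,t)$ and $\beta(\cdot,t)$ are bounded by $L$ on $B_R$, and $\beta(\cdot,t)$ is $L$-Lipschitz on $B_R$;
\item[(a2)] inequality \eqref{eq:key} holds for all $\varphi\in C_c^\infty(B_R)$.
\end{enumerate}
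\end{assumption}

\begin{remark}
For $\beta=0$, condition (a2) says that $\alpha(\cdot,t)$ has a locally Lipschitz version. For uniformly elliptic $\beta$ it follows from (a1). In general it says that the derivatives of $\alpha$ are bounded up to derivatives of bounded functions along the noise. It involves no rank condition on $\beta$. For example, it holds for $\alpha=(Dh)\beta_j$ whenever $h:\R^d\to\R^d$ is Lipschitz, since
\[
\int(Dh)\beta_j\,\partial_i\varphi=\int\partial_ih\,\dv(\varphi\beta_j)-\int\varphi\,(Dh)\,\partial_i\beta_j\,.
\]
\end{remark}

The values of $\alpha$ on null sets need attention. For $d=1$, $\beta=0$, and $\alpha=\1_{\{0\}}$, Assumption \ref{ass:main} holds, but there is no solution from $x=0$. We select a version by averaging along the noise. Fix a probability density $\rho\in C_c^\infty(B_1)$. For a kernel $k$ put $k_\eps=\eps^{-d}k(\cdot/\eps)$, and for a function $g$ put $g^\eps=g*\rho_\eps$.

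\begin{definition}\label{def:version}
Let $E_\alpha$ be the Borel set of all $(x,t)$ such that $x$ is not a Lebesgue point of $\alpha(\cdot,t)$, that is, $r^{-d}\int_{B_r}|\alpha(x+y,t)-\alpha(x,t)|\,dy\not\to0$ as $r\to0$. For $0<\ell\le1$ and $\delta=\ell^{9/10}$ put
\[
A_\ell(x,t)=\frac1\ell\int_t^{t+\ell}\E\bigl[\alpha^\delta(x+G_r,r)\1_{\{|G_r|\le1\}}\bigr]\,dr\,,\qquad G_r=\int_t^r\beta(x,q)\,dW_q\,.
\]
Set $\bar\alpha=\lim_{n}A_{2^{-n}}$ at those points of $E_\alpha$ where the limit exists, and $\bar\alpha=\alpha$ everywhere else.

A Borel set $E\subset\domain$ is \emph{negligible} if $\int_0^\tau\1_E(Y_t,t)\,dt=0$ a.s. whenever $\tau$ is a bounded stopping time and $Y$ is a bounded process with $dY_t=u_t\,dt+\beta(Y_t,t)\,dW_t$ on $[0,\tau]$, for some bounded progressive $u$.
\end{definition}

The function $\bar\alpha$ is Borel and locally bounded, and $\bar\alpha(\cdot,t)=\alpha(\cdot,t)$ almost everywhere for each $t$.

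\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold and let $x\in\R^d$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:sde} with $\bar\alpha$ in place of $\alpha$ has a unique maximal strong solution.
\item[(ii)] If $E_\alpha$ is negligible, this is also the unique maximal strong solution of \eqref{eq:sde} itself.
\item[(iii)] The solution is global if for every $T$ there is $C_T$ with $(y\cdot\alpha(y,t))^++|\beta(y,t)|^2\le C_T(1+|y|^2)$ on $\R^d\times[0,T]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. It obtains the solution, after localization, as the limit of the solutions with drift $\alpha^\eps$, so $\bar\alpha$ is the version selected by mollification. Next we give conditions that can be read off from the coefficients.

\begin{assumption}\label{ass:concrete}
Every point of $\domain$ has a neighbourhood $B\times I$, with $B$ an open ball, on which $\alpha$ is a finite sum of bounded Borel functions $g$ of the following two types. All functions below are Borel, and the constants $L,c>0$ do not depend on $t\in I$.
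\begin{enumerate}
\item[(I)] There are finitely many $f_k:B\times I\to\R$ and $v_k:B\times I\to\R^m$, $L$-Lipschitz in $x$ and with $|v_k|\le L$, such that for every $t\in I$
\begin{equation}\label{eq:trans}
\nabla f_k\cdot\beta v_k\ge c\quad\text{a.e. in }B\,,
\end{equation}
and $g(\cdot,t)$ is $L$-Lipschitz on each segment in $B$ on which no $f_k(\cdot,t)$ has a zero.
\item[(II)] $g(x,t)=F(x,f(x,t),t)$, where $F:B\times\R^n\times I\to\R^d$ is bounded and $L$-Lipschitz in its first argument, and $f:B\times I\to\R^n$ is differentiable in $x$. The Jacobian $Df$ is bounded by $L$ and $L$-Lipschitz in $x$, and $(Df\,\beta)(Df\,\beta)^\top\ge c\,\mathrm{Id}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:concrete}
Let (a1) and Assumption \ref{ass:concrete} hold. Then (a2) holds and $E_\alpha$ is negligible. Hence \eqref{eq:sde} has a unique maximal strong solution for every $x$, and this solution is global under the growth condition of Theorem \ref{thm:main}(iii).
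\end{theorem}

\begin{remark}
Suppose that $f$, $\nabla f$, and $\beta$ are continuous, and that $\beta^\top\nabla f\ne0$ on $\{f=0\}$. Near a zero $(x_0,t_0)$ of $f$, condition \eqref{eq:trans} holds with the constant vector $v=(\beta^\top\nabla f)(x_0,t_0)$. So the drifts in \cite[Theorem 4.5]{SS} and \cite[Theorem 1]{MRY} are of type (I), and both results follow from Theorem \ref{thm:concrete}. Indeed, in \cite{MRY} the coefficients grow linearly. In \cite{SS} linear growth is assumed for the equation of $(f(X_t,t),X_t^2,\dots,X_t^d,t)$, of which $X_t$ is a continuous function, so again there is no explosion.

Type (II) with $f(x,t)=x$ is the Zvonkin--Veretennikov theorem for Lipschitz $\beta$. If $f$ is a coordinate projection, we are in the setting of \cite{V84}, with Lipschitz dependence on the remaining variables.
\end{remark}

The functions $f_k$ need no regularity in time, but their regularity in space cannot be lowered in the H\"older scale.

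\begin{proposition}\label{prop:sharp}
Let $d=2$ and $m=1$. There are a Lipschitz field $\beta:\R^2\to\R^2$ and a function $f:\R^2\to\R$ with the following properties. The function $f$ is locally H\"older continuous of every order below one and increases at unit speed along the integral curves of $\beta$. Equation \eqref{eq:sde} with $\alpha=(0,\1_{\{f\le0\}})^\top$ and $x=0$ has two different global strong solutions.
\end{proposition}

Theorem \ref{thm:concrete} and Proposition \ref{prop:sharp} are proved in Appendix \ref{app:concrete}.

\section{Application to the energy storage process}\label{sec:appl}

For system \eqref{eq:storage} the state is $(s,q,\nu)$, the diffusion coefficient is $\beta=(\sigma,0,\gamma(\nu))^\top$, and the drift jumps on the zero sets of $f=s-b(q,\nu,t)$ for $b\in\{\underline b,\overline b\}$.

\begin{proposition}\label{prop:storage}
Let $K$ be bounded and Borel, and let $\underline u,\overline u$ be Lipschitz. Let $\underline b,\overline b$ be Borel, and Lipschitz in $(q,\nu)$ uniformly in $t$. Suppose that there is $c\in(0,\sigma]$ such that, for $b\in\{\underline b,\overline b\}$ and all $t\in[0,T]$,
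\begin{equation}\label{eq:slope}
\gamma(\nu)\,\partial_\nu b(q,\nu,t)\le\sigma-c\quad\text{for a.e. }(q,\nu)\,.
\end{equation}
Then \eqref{eq:storage} has a unique strong solution on $[0,T]$ with values in $\R\times[\underline q,\overline q]\times[0,1]$, for every starting point in this set.
\end{proposition}

\begin{proof}
Extend all data by projecting $(q,\nu,t)$ onto $[\underline q,\overline q]\times[0,1]\times[0,T]$. By continuity of $b$ in $q$, the bound on $\partial_\nu b$ in \eqref{eq:slope} holds in integrated form for every $q$, including the endpoints. Hence $\nabla f\cdot\beta=\sigma-\gamma\,\partial_\nu b\ge c$ a.e. in $\R^3$. The drift is therefore of type (I) with $v_k=1$. The coefficients grow linearly, so Theorem \ref{thm:concrete} gives a unique global strong solution. Outside their intervals, $Q$ and $\pi$ have no noise, and their drifts vanish or point towards the interval. Thus they cannot leave it.
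\end{proof}

The hypotheses of \cite[Proposition 5.1]{SS} imply \eqref{eq:slope}. There $\sigma-\gamma\,\partial_\nu b$ is continuous and has no zero on a compact connected set, and it equals $\sigma$ at $\nu=0$. In Proposition \ref{prop:storage} the levels may in addition have kinks, jump in time, and meet. For the parameters used in \cite{SS}, namely $\kappa=15$, $\sigma=50$, and $\mu_1-\mu_2=20$, we have $\gamma\le3/2$. So \eqref{eq:slope} holds for all grid-based levels that are piecewise bilinear in $(q,\nu)$, piecewise constant in $t$, and have maximal slope in $\nu$ below $100/3$.

\section{Outlook}\label{sec:outlook}

Theorem \ref{thm:concrete} reduces the solvability of a system under a threshold strategy to first-order conditions on the switching levels. This should also be useful for the inventory and swing option models mentioned in \cite{SS}. We have not shown that the exact optimal levels of the storage problem satisfy these conditions; that is a question about the value function.

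The energy estimate below uses \eqref{eq:key} only for products of two test functions. It is natural to ask whether a quadratic form bound on $D\alpha$ is already sufficient, which would admit locally unbounded drifts. We leave this open, as well as the case of noise with jumps.

\appendix
\section{Proof of the existence and uniqueness result}\label{app:main}

\paragraph{Localization.} Suppose that a bounded function $g$ satisfies \eqref{eq:key} for $\varphi\in C_c^\infty(B)$, and let $\chi\in C_c^\infty(B)$. From
\begin{equation}\label{eq:cutoff}
\int\chi g\,\partial_i\varphi=\int g\,\partial_i(\chi\varphi)-\int g\,\varphi\,\partial_i\chi
\end{equation}
we see that $\chi g$ satisfies \eqref{eq:key}, with a larger constant, for all $\varphi\in C_c^\infty(\R^d)$. Only the values of $\beta$ on the support of $\chi$ enter. By a partition of unity, (a2) is therefore a local condition.

Fix $R\ge1$. Choose $\chi\in C_c^\infty(B_{R+1})$ equal to one on $B_R$, and $\tilde\chi\in C_c^\infty(B_{R+2})$ equal to one on $B_{R+1}$. Replace $(\alpha,\beta)$ by $(\chi\alpha,\tilde\chi\beta)\1_{\{t\le R+1\}}$. This does not change $\bar\alpha$ on $B_R\times[0,R]$, because there it does not change $E_\alpha$ and it changes $A_\ell$ by $o(1)$ as $\ell\to0$.

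The five lemmas of this appendix concern these localized coefficients, which satisfy (a1) and (a2) on all of $\domain$ with one constant $L$. A \emph{$\beta$-process} is a continuous adapted process on a subinterval of $[0,R]$ with
\[
dY_r=u_r\,dr+\beta(Y_r,r)\,dW_r\,,\qquad u\text{ progressive},\quad|u|\le M\,.
\]
Constants $C$ depend only on $d,m,L,M,R$, and the kernels used. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and $g(Y)$ for the process $r\mapsto g(Y_r,r)$. We also put
\[
\|\Phi\|_{s,t}=\Bigl\|\sup_{s\le t'\le t}\Bigl|\int_s^{t'}\Phi_r\,dr\Bigr|\Bigr\|_2\,,\qquad
\vartheta(\ell,\delta)=\ell^{1/2}\delta^{2/3}+\ell\,\delta^{1/4}\,.
\]
Note that $\vartheta(\ell,\ell^{9/10})\le2\ell^{11/10}$ for $\ell\le1$. For a $\beta$-process $Y$ define the frozen process $Y_r^a=Y_a+\int_a^r\beta(Y_a,q)\,dW_q$. It\^o's isometry gives
\begin{equation}\label{eq:freeze}
\|Y_r-Y_a\|_2\le C(r-a)^{1/2}\,,\qquad\|Y_r-Y_r^a\|_2\le C(r-a)\,.
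\end{equation}

\paragraph{Averaging.} We first show that the derivative of a small function along the noise has a small time integral.

\begin{lemma}\label{lem:scale}
Let $0<\delta\le1$. Let $H:\domain\to\R$ be Borel and $C^2$ in $x$, with $|H|\le\delta$, $|\nabla H|\le1$, and $|\nabla^2H|\le1/\delta$. Then, for every $\beta$-process $Y$ on $[s,t]$ and every $j$,
\[
\|(\beta_j\cdot\nabla H)(Y)\|_{s,t}\le C\vartheta(t-s,\delta)\,.
\]
\end{lemma}

\begin{proof}
Put $\ell=t-s$. If $\ell\le\delta^{4/3}$, the trivial bound $L\ell$ suffices. Otherwise divide $[s,t]$ into blocks of equal length $h\in[\delta^{4/3}/2,\delta^{4/3}]$. For a block $[a,a+h]$ let
\[
I_a=\int_a^{a+h}\beta_j(Y_r,r)\cdot\nabla H(Y_r,r)\,dr\,,\qquad
\tilde I_a=\int_a^{a+h}\beta_j(Y_a,r)\cdot\nabla H(Y_r^a,r)\,dr\,.
\]
By \eqref{eq:freeze}, $\|I_a-\tilde I_a\|_2\le Ch(h^{1/2}+h/\delta)\le Ch\delta^{1/3}$.

Condition on $\cF_a$ and write $y=Y_a$. Then $Y_r^a$ is Gaussian with mean $y$ and covariance $\Sigma_r=\int_a^r\beta\beta^\top(y,q)\,dq$. Let $p_r=\E[\nabla H(Y_r^a,r)\mid\cF_a]$. With a standard normal vector $N$, Gaussian integration by parts gives $\Sigma_r^{1/2}p_r=\E[N\,H(y+\Sigma_r^{1/2}N,r)]$. Hence $|\Sigma_r^{1/2}p_r|\le\delta$. Since also $|p_r|\le1$, the matrix $\Gamma_r=\Sigma_r+\delta^2\mathrm{Id}$ satisfies $p_r^\top\Gamma_rp_r\le2\delta^2$. By the Cauchy--Schwarz inequality, for a.e. $r$,
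\[
|\beta_j(y,r)\cdot p_r|^2\le2\delta^2\operatorname{tr}\bigl(\Gamma_r^{-1}\beta\beta^\top(y,r)\bigr)=2\delta^2\,\frac{d}{dr}\log\det\Gamma_r\,.
\]
Over the block, $\log\det\Gamma_r$ increases by at most $d\log(1+L^2h/\delta^2)$. Therefore
\[
\bigl|\E[\tilde I_a\mid\cF_a]\bigr|\le Ch^{1/2}\delta\sqrt{\log(1+L^2\delta^{-2/3})}\le Ch\delta^{1/4}\,.
\]
It follows that $\sum_a\|\E[I_a\mid\cF_a]\|_2\le C\ell\delta^{1/4}$.

The $\ell/h$ variables $I_a-\E[I_a\mid\cF_a]$ are martingale differences bounded by $2Lh$. By Doob's inequality, the maximal modulus of their partial sums has norm at most $C\sqrt{\ell h}\le C\ell^{1/2}\delta^{2/3}$. An incomplete last block contributes at most $Lh\le L\sqrt{\ell h}$.
\end{proof}

In the next two lemmas $g:\domain\to\R$ is Borel, is bounded by $L$, and satisfies \eqref{eq:key} in place of $\alpha$ for all $t$ and all $\varphi\in C_c^\infty(\R^d)$. The components of $\alpha$ are examples.

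\begin{lemma}\label{lem:dec}
There are Borel functions $b_{ij}$ with $|b_{ij}|\le L$ such that, for a.e. $t$, all $k\in C_c^\infty(B_1)$, and all $\lambda>0$,
\[
\Bigl|\partial_i(g*k_\lambda)-\sum_{j=1}^m\beta_j\cdot\nabla(b_{ij}*k_\lambda)\Bigr|\le C\quad\text{on }\R^d\,.
\]
Here $C$ depends on $k$ but not on $\lambda$.
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(\R^d\times(0,\infty))$, the map $(\varphi,\beta^\top\nabla\varphi)\mapsto\iint g\,\partial_i\varphi$ is a linear functional of norm at most $L$ on a subspace of $L^1\times L^1$. The Hahn--Banach theorem gives Borel functions $a_i,b_{ij}$, bounded by $L$, that represent it. Using product test functions and a countable dense family, we obtain for a.e. $t$ and all $\varphi\in C_c^\infty(\R^d)$
\[
\int g\,\partial_i\varphi=\int a_i\varphi+\sum_j\int b_{ij}\,\beta_j\cdot\nabla\varphi\,.
\]
Take $\varphi=k_\lambda(x-\cdot)$. The expression to be estimated then equals
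\[
-(a_i*k_\lambda)(x)+\sum_j\int b_{ij}(y)\bigl(\beta_j(y)-\beta_j(x)\bigr)\cdot(\nabla k_\lambda)(x-y)\,dy\,.
\]
Its modulus is at most $L\int|k|+mL^2\int|y|\,|\nabla k(y)|\,dy$.
\end{proof}

\begin{lemma}\label{lem:avg}
For every $\beta$-process $Y$ on $[s,t]$ and $0<\eps\le\delta\le1$,
\begin{equation}\label{eq:avg}
\|(g^\eps-g^\delta)(Y)\|_{s,t}\le C\vartheta(t-s,\delta)\,.
\end{equation}
For $g=\alpha$ this also holds for $\eps=0$, with the convention $\alpha^0=\bar\alpha$.
\end{lemma}

\begin{proof}
With $k^i(y)=y_i\rho(y)$ we have $\partial_\lambda g^\lambda=-\sum_i\partial_i(g*k^i_\lambda)$. By Lemma \ref{lem:dec}, for a.e. time,
\[
\Bigl|\partial_\lambda g^\lambda-\frac1\lambda\sum_j\beta_j\cdot\nabla H_j^\lambda\Bigr|\le C\,,\qquad H_j^\lambda=-\lambda\sum_ib_{ij}*k_\lambda^i\,.
\]
Up to a constant factor, $H_j^\lambda$ satisfies the hypotheses of Lemma \ref{lem:scale} at scale $\lambda$. With $\ell=t-s$, Minkowski's inequality bounds the left side of \eqref{eq:avg} by
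\[
C\int_\eps^\delta\bigl(\lambda^{-1}\vartheta(\ell,\lambda)+\ell\bigr)\,d\lambda\le C\vartheta(\ell,\delta)\,.
\]

Now let $g=\alpha$. As $\eps\to0$, the processes $\alpha^\eps(Y)$ are uniformly bounded and Cauchy for $\|\cdot\|_{s,t}$. Hence they converge to a bounded progressive process $w$, both weakly in $L^2(\Omega\times[s,t])$ and for $\|\cdot\|_{s,t}$. So \eqref{eq:avg} holds on every subinterval with $w$ in place of $\alpha^\eps(Y)$. It remains to show that $w=\bar\alpha(Y)$ almost everywhere.

On the set where $(Y_r,r)\notin E_\alpha$ we have $\alpha^\eps(Y)\to\alpha(Y)$ pointwise, so $w=\alpha(Y)=\bar\alpha(Y)$ a.e. there. Next let $s\le a<a+h\le t$ with $h\le1$, and put $\delta=h^{9/10}$. In $h^{-1}\int_a^{a+h}w_r\,dr$ we replace $w_r$ first by $\alpha^\delta(Y_r,r)$ and then by $\alpha^\delta(Y_r^a,r)$, using \eqref{eq:freeze} and $|D\alpha^\delta|\le C/\delta$. After conditioning on $\cF_a$, inserting the indicator from Definition \ref{def:version} costs at most $Ch$, by Chebyshev's inequality. Thus
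\[
\Bigl\|\E\Bigl[\frac1h\int_a^{a+h}w_r\,dr\Bigm|\cF_a\Bigr]-A_h(Y_a,a)\Bigr\|_2\le C\Bigl(\frac{\vartheta(h,\delta)}h+\frac h\delta+h\Bigr)\le Ch^{1/10}\,.
\]
These bounds are summable along $h=2^{-n}$, so along this sequence the difference tends to zero a.s. For a.e. $a$, the conditional expectation tends to $w_a$ a.s., by Lebesgue's differentiation theorem and conditional dominated convergence. Hence $A_{2^{-n}}(Y)\to w$ a.e. This gives $w=\bar\alpha(Y)$ a.e. also on the set where $(Y_r,r)\in E_\alpha$.
\end{proof}

\paragraph{The mollified flows.} For $0<\eps\le1$ the equation
\begin{equation}\label{eq:eps}
dX_r=\alpha^\eps(X_r,r)\,dr+\beta(X_r,r)\,dW_r
\end{equation}
has Lipschitz coefficients. Let $X^{\eps,s,x}$ be its solution started from $x$ at time $s$.

\begin{lemma}\label{lem:flow}
For $0\le s\le t\le R$ and $x,y\in\R^d$, with $C$ independent of $\eps$,
\[
\|X_t^{\eps,s,x}-X_t^{\eps,s,y}\|_2\le|x-y|+C|x-y|^{21/22}\,.
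\]
\end{lemma}

\begin{proof}
By stability of Lipschitz equations, we may replace $\beta_j$ by $\xi_j=\beta_j^\eta$ with $0<\eta\le\eps$, provided that $C$ does not depend on $\eta$. Then all coefficients are smooth in $x$, with derivatives bounded uniformly in time, and they vanish outside $B_{R+3}$. Moreover $|D\xi_j|\le C$ for $j\ge1$. Put $\xi_0=\alpha^\eps-\frac12\sum_{j\ge1}(D\xi_j)\xi_j$.

\emph{Step 1.} We claim that, for a.e. time, every entry $q$ of $D\xi_0$ satisfies
\begin{equation}\label{eq:dom}
\Bigl|\int q\,\varphi\Bigr|\le C\int\Bigl(|\varphi|+\sum_{j\ge1}|\xi_j\cdot\nabla\varphi|\Bigr)\,,\qquad\varphi\in C_c^\infty(\R^d)\,.
\end{equation}
This inequality holds if $|q|\le C$. By integration by parts it also holds if $q=\xi_j\cdot\nabla b$ with $j\ge1$, $b$ smooth, and $|b|\le C$. The entries of $D\alpha^\eps$ are sums of such terms by Lemma \ref{lem:dec}, because $|\beta_j-\xi_j|\,|\nabla(b_{ij}*\rho_\eps)|\le C\eta/\eps\le C$. So are the entries of $D((D\xi_j)\xi_j)=(\xi_j\cdot\nabla)D\xi_j+(D\xi_j)^2$. This proves the claim.

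\emph{Step 2.} The solution $X_t^{s,x}$ is smooth in $x$, and its derivatives have moments of all orders, bounded in $(s,x)$; see \cite[Section 4.6]{Ku}. Let $J_t^{s,x}$ be its Jacobian. For $e\in\R^d$ the pair $Z=(X,Je)$ is a diffusion on $\R^{2d}$ with generator
\[
\cL_r=\hat\xi_0+\frac12\sum_{j\ge1}\hat\xi_j^{\,2}\,,\qquad\hat\xi=\xi\cdot\nabla_x+\bigl((D\xi)e\bigr)\cdot\nabla_e\,.
\]
Fix $t$, the even integer $p=22d$, and $\psi\in C_c^\infty(\R^d)$ with $\psi=1$ on $B_{R+3}$. For $z=(x,e)$ put
\[
U(z,s)=\E\bigl[\psi(X_t^{s,x})\,|J_t^{s,x}e|^p\bigr]\,.
\]
This is a homogeneous polynomial of degree $p$ in $e$. Its coefficients are smooth in $x$, have bounded derivatives, and vanish outside the support of $\psi$. For $s<s'\le t$, the Markov property and It\^o's formula give
\[
U(z,s)-U(z,s')=\E\int_s^{s'}\bigl(\cL_rU(\cdot,s')\bigr)(Z_r^{s,z})\,dr\,.
\]
So the coefficients of $U$ are Lipschitz in $s$, and by interpolation their $x$-derivatives are uniformly continuous in $s$. The right side is therefore $\int_s^{s'}\cL_rU(z,r)\,dr+o(s'-s)$. Hence $\partial_sU=-\cL_sU$ for a.e. $s$.

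\emph{Step 3.} Identify $U$ with the vector $(U_a(x,s))_a$ of its coefficients. Then $\hat\xi U=\xi\cdot\nabla U+\mathsf R(D\xi)U$, where $\mathsf R$ is a linear map between spaces of matrices that depends only on $d$ and $p$. Put
\[
\mathcal N(s)=\int|U|^2\,dx\,,\qquad\mathcal D(s)=\sum_{j\ge1}\int|\xi_j\cdot\nabla U|^2\,dx\,.
\]
The integral $\int U\cdot\hat\xi_0U=\int U\cdot(\mathsf R(D\xi_0)-\frac12\dv\xi_0)U$ is a fixed linear combination of integrals $\int q\,U_aU_b$, with $q$ an entry of $D\xi_0$. By \eqref{eq:dom} with $\varphi=U_aU_b$, it is at most $C(\mathcal N+\sqrt{\mathcal N\mathcal D})$. For $j\ge1$, one integration by parts gives
\[
\int U\cdot\hat\xi_j^{\,2}U=\int\bigl(-\xi_j\cdot\nabla U-(\dv\xi_j)U+\mathsf R(D\xi_j)^\top U\bigr)\cdot\bigl(\xi_j\cdot\nabla U+\mathsf R(D\xi_j)U\bigr)\,.
\]
Only first derivatives of $\xi_j$ occur here. Altogether, for a.e. $s$,
\[
-\mathcal N'=2\int U\cdot\cL_sU\le-\mathcal D+C\bigl(\mathcal N+\sqrt{\mathcal N\mathcal D}\bigr)\le C\mathcal N\,.
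\]
Since $\mathcal N(t)\le C$, Gronwall's lemma gives $\mathcal N(s)\le C$.

\emph{Step 4.} The flow fixes all points outside $B_{R+3}$, so by uniqueness it leaves the closure of this ball invariant. Thus $\psi(X_t^{s,x})=1$ for $x\in B_{R+3}$. Letting $e$ run through the unit vectors, we get $\E\int_{B_{R+3}}|J_t^{s,x}|^p\,dx\le C\mathcal N(s)^{1/2}\le C$. So the compactly supported function $\phi(x)=X_t^{s,x}-x$ satisfies $\E\int|D\phi|^p\le C$. Morrey's inequality $|\phi(x)-\phi(y)|\le C\|D\phi\|_{L^p}|x-y|^{1-d/p}$ completes the proof.
\end{proof}

\paragraph{Comparison.} Fix $x$ and write $X^\eps=X^{\eps,0,x}$. From now on $M=L$.

\begin{lemma}\label{lem:compare}
Let $0\le\eps'\le\eps\le1$ with $\eps>0$, and let $\tau$ be a stopping time. Let $Y$ be a $\beta$-process on $[0,R]$ with $Y_0=x$ and drift
\[
u_r=\alpha^{\eps'}(Y_r,r)\1_{\{r\le\tau\}}+\alpha^\eps(Y_r,r)\1_{\{r>\tau\}}\,.
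\]
Then $\|Y_t-X_t^\eps\|_2\le C\eps^{1/20}$ for all $t\le R$.
\end{lemma}

\begin{proof}
Choose $0=t_0<\dots<t_n=t$ with mesh at most $\eps$ and $n\le1+R/\eps$. Let $Z^k$ solve \eqref{eq:eps} on $[t_k,t]$ with $Z^k_{t_k}=Y_{t_k}$. Then $Z^0_t=X_t^\eps$ and $Z_t^n=Y_t$.

On $[t_k,t_{k+1}]$, boundedness of the drifts and Gronwall's lemma give $\|Y_r-Z_r^k\|_2\le C\eps$. So the stochastic integrals of $Y$ and $Z^k$ over this interval differ by at most $C\eps^{3/2}$ in $L^2$. For the drifts put $\delta=\eps^{9/10}$ and write
\[
u-\alpha^\eps(Z^k)=\bigl(u-\alpha^\delta(Y)\bigr)+\bigl(\alpha^\delta(Y)-\alpha^\delta(Z^k)\bigr)+(\alpha^\delta-\alpha^\eps)(Z^k)\,.
\]
Lemma \ref{lem:avg} applies to the last term. It also applies to the first term before and after $\tau$, because it bounds a supremum over time. For the middle term we use $|D\alpha^\delta|\le C/\delta$. We obtain
\[
\|Y_{t_{k+1}}-Z^k_{t_{k+1}}\|_2\le C\bigl(\eps^{3/2}+\vartheta(\eps,\delta)+\eps^2/\delta\bigr)\le C\eps^{11/10}\,.
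\]
After $t_{k+1}$, both $Z^k$ and $Z^{k+1}$ solve \eqref{eq:eps}. Apply Lemma \ref{lem:flow} conditionally on $\cF_{t_{k+1}}$, and then Jensen's inequality. This yields
\[
\|Z_t^{k+1}-Z_t^k\|_2\le C\eps^{\frac{11}{10}\cdot\frac{21}{22}}=C\eps^{21/20}\,.
\]
Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first solve the localized equation, working in the augmented filtration of $W$. Lemma \ref{lem:compare} with $\tau=R$ shows that $X_t^\eps$ is Cauchy in $L^2$ as $\eps\to0$, uniformly in $t\le R$. So the integrals $\int_0^t\beta(X^\eps)\,dW$ converge, and hence so do the integrals $\int_0^t\alpha^\eps(X^\eps)\,dr$. The processes $\alpha^\eps(X^\eps)$ are bounded by $L$, so they converge weakly to a progressive $u$ with $|u|\le L$. The limit of $X^\eps$ therefore has a version $X$ that is a $\beta$-process with drift $u$. Lemma \ref{lem:avg}, applied to $X^\eps$ and to $X$, gives for $\eps\le\delta$
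\[
\|\alpha^\eps(X^\eps)-\bar\alpha(X)\|_{0,R}\le C\vartheta(R,\delta)+C\eps^{1/20}/\delta\,.
\]
Let $\eps\to0$ and then $\delta\to0$. We get $u=\bar\alpha(X)$, so $X$ is a strong solution.

Now let $Y$ solve the localized equation with drift $\bar\alpha$ up to a stopping time $\tau\le R$, in an arbitrary filtration. Continue $Y$ after $\tau$ by solving \eqref{eq:eps}. Lemma \ref{lem:compare} with $\eps'=0$ gives $\|(Y_t-X_t^\eps)\1_{\{t\le\tau\}}\|_2\le C\eps^{1/20}$. Hence $Y=X$ on $[0,\tau]$.

We return to the original coefficients. Up to $\tau_R$, the original and the localized equation coincide. By the uniqueness just shown, the solutions for $R<R'$ agree up to $\tau_R$. They patch together to a maximal strong solution, and every maximal solution agrees with it. This proves (i).

If $E_\alpha$ is negligible, a solution with either of the drifts $\alpha,\bar\alpha$ spends no time in $E_\alpha$ before $\tau_R$. The two equations then have the same solutions, which proves (ii).

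The averages $A_\ell(y,t)$ concentrate at $y$ as $\ell\to0$, so the growth condition in (iii) passes to $\bar\alpha$. It\^o's formula and Gronwall's lemma then bound $\E|X_{T\wedge\tau_R}|^2$ uniformly in $R$. This excludes explosion.
\end{proof}

\section{Proofs for the concrete drifts and the counterexample}\label{app:concrete}

\begin{lemma}\label{lem:negl}
Let (a1) hold. Let $g_n:\domain\to[0,1]$ be Borel, continuous in $x$, and zero outside a fixed compact set. Suppose that they satisfy \eqref{eq:key} for all $t$ and all $\varphi\in C_c^\infty(\R^d)$, with a constant independent of $n$. If $g_n\to g_\infty$ pointwise and $g_\infty=0$ Lebesgue-a.e., then $\{g_\infty>0\}$ is negligible.
\end{lemma}

\begin{proof}
Let $Y$ and $\tau$ be as in Definition \ref{def:version}. Localize $\beta$ with $R$ so large that $B_R\times[0,R]$ contains the compact set and the graph of $Y$. By \eqref{eq:cutoff}, the $g_n$ satisfy \eqref{eq:key} uniformly for the localized $\beta$. Continue $Y$ after $\tau$ as a $\beta$-process without drift. Since $g_n$ is continuous in $x$, we may let $\eps\to0$ in \eqref{eq:avg}. This gives
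\[
\E\int_0^Rg_n(Y_r,r)\,dr\le\E\int_0^Rg_n^\delta(Y_r,r)\,dr+C\vartheta(R,\delta)\,.
\]
For a.e. $r$ we have $g_n^\delta(\cdot,r)\to0$ everywhere. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concrete}]
Condition (a2) is local and is preserved under sums. Countable unions of negligible sets are negligible, and $E_{g+g'}\subset E_g\cup E_{g'}$. So it suffices to treat one summand $g$ on $B\times I$, with $I$ bounded. Below, $\varphi,\chi\in C_c^\infty(B)$ with $0\le\chi\le1$, and $[\varphi]=\int(|\varphi|+|\beta^\top\nabla\varphi|)$.

\emph{Type (I).} Put $\xi=\beta v_k$ and $\psi(z)=\max(-1,\min(z,1))$. By \eqref{eq:trans}, for $\eta>0$,
\begin{equation}\label{eq:slab}
\frac c\eta\int_{\{|f_k|<\eta\}}|\varphi|\le\int|\varphi|\,\xi\cdot\nabla\bigl(\psi(f_k/\eta)\bigr)=-\int\psi(f_k/\eta)\dv(|\varphi|\xi)\le C[\varphi]\,.
\end{equation}
If $|f_k(x,t)|\ge2L\eta$ for all $k$, then no $f_k(\cdot,t)$ vanishes on the segment from $x$ to $x+\eta e_i$. Hence, on the support of $\varphi$ and for small $\eta$,
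\[
|g(x+\eta e_i,t)-g(x,t)|\le L\eta+C\sum_k\1_{\{|f_k(x,t)|<2L\eta\}}\,.
\]
Multiply by $|\varphi|/\eta$, integrate, and use \eqref{eq:slab}. Letting $\eta\to0$ gives $|\int g\,\partial_i\varphi|\le C[\varphi]$.

The set $E_g$ lies in the union of the sets $\{f_k=0\}$, which are Lebesgue-null by \eqref{eq:slab}. The gradient of $(1-n|f_k|)^+$ is bounded a.e. by $Ln\1_{\{|f_k|<1/n\}}$. By \eqref{eq:slab} and \eqref{eq:cutoff}, the functions $g_n=\chi(x)\1_I(t)(1-n|f_k|)^+$ satisfy the hypotheses of Lemma \ref{lem:negl}. As $\chi$ is arbitrary, $\{f_k=0\}$ is negligible.

\emph{Type (II).} Put $P=Df\,\beta$, $v=P^\top(PP^\top)^{-1}\partial_if$, and $\xi=\beta v$. These are bounded and Lipschitz in $x$, and $Df\,(e_i-\xi)=0$. Suppose first that $F$ is also Lipschitz in its second argument $z$. Then $g$ is Lipschitz in $x$, and $|(e_i-\xi)\cdot\nabla g|\le L|e_i-\xi|$ a.e. Therefore
\begin{equation}\label{eq:typeII}
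\Bigl|\int g\,\partial_i\varphi\Bigr|=\Bigl|\int g\;v\cdot\beta^\top\nabla\varphi-\int\varphi\,\bigl((e_i-\xi)\cdot\nabla g-g\dv\xi\bigr)\Bigr|\le C[\varphi]\,,
\end{equation}
and $C$ does not depend on the Lipschitz constant in $z$.

For general $F$, let $N$ be the Borel set of all $(z,t)$ such that $z$ fails to be a Lebesgue point of $F(y,\cdot,t)$ for some rational $y\in B$. Its $t$-sections are null. Since $F$ is Lipschitz in $y$, for $(z,t)\notin N$ the point $z$ is a Lebesgue point of $F(y,\cdot,t)$ for every $y\in B$. Let $\tilde N=\{(x,t):(f(x,t),t)\in N\}$. The map $f(\cdot,t)$ is a $C^1$ submersion, hence locally a projection in suitable $C^1$ coordinates. So $\tilde N$ has null $t$-sections, and $E_g\subset\tilde N$. Mollifying $F$ in $z$ gives bounded approximations of $g$ that converge outside $\tilde N$. Thus the bound in \eqref{eq:typeII} holds for $g$.

Finally, let $N'\subset N$ be compact. By \eqref{eq:typeII} and \eqref{eq:cutoff}, Lemma \ref{lem:negl} applies to the functions
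\[
g_l(x,t)=\chi(x)\1_I(t)\bigl(1-l\operatorname{dist}((f(x,t),t),N')\bigr)^+\,,\qquad l\ge1\,.
\]
So for $Y$ and $\tau$ as in Definition \ref{def:version}, the finite Borel measure
\[
A\mapsto\E\int_0^\tau\chi(Y_t)\1_I(t)\1_A(f(Y_t,t),t)\,dt
\]
vanishes on $N'$. By inner regularity it vanishes on $N$. Hence $\tilde N$ is negligible, and so is $E_g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $g(z)=0$ for $z\le0$, $g(z)=z\log^3(1/z)$ for $0<z\le e^{-3}$, and $g(z)=g(e^{-3})$ for larger $z$. This function is nondecreasing and H\"older continuous of every order below one. With $x_1^-=\max(-x_1,0)$ put
\[
\beta(x)=(1,-2x_1^-)^\top\,,\qquad f(x)=x_1-g\bigl(x_2-(x_1^-)^2\bigr)\,.
\]
The quantity $x_2-(x_1^-)^2$ is constant along the integral curves of $\beta$, so $f$ increases at unit speed along them. Its zero set is the graph $x_1=g(x_2)$.

We have $d(W_t^-)^2=-2W_t^-\,dW_t+\1_{\{W_t\le0\}}\,dt$. Thus $X=(W,Z+(W^-)^2)$ solves \eqref{eq:sde} from the origin if and only if
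\[
Z=\Psi(Z)\,,\qquad\Psi(Z)_t=\int_0^t\1_{\{0<W_r\le g(Z_r)\}}\,dr\,.
\]
One solution is $Z=0$. To find another, let $Z_t^0=t$ and $Z^{n+1}=\Psi(Z^n)$. The map $\Psi$ is monotone, so these processes decrease to a process $Z$ adapted to the filtration of $W$. Since $z\mapsto\1_{\{0<w\le g(z)\}}$ is right-continuous, $Z=\Psi(Z)$. We show that $Z\ne0$.

Let $\Lambda_t^y$ be the local time of $W$, and put $t_k=\inf\{t:\Lambda_t^0=1/k\}$. Almost surely these times are finite and decrease strictly to zero. By H\"older continuity of local time, there is a finite random $C$ with $|\Lambda_t^y-\Lambda_t^0|\le Cy^{1/3}$ for $t\le t_1$ and $0\le y\le1$. For large $k$, the number $y_k=g(2^{-k-1})$ equals $2^{-k-1}((k+1)\log2)^3$. The occupation times formula gives
\[
\int_{t_{k+1}}^{t_k}\1_{\{0<W_r\le y_k\}}\,dr\ge y_k\Bigl(\frac1{k(k+1)}-2Cy_k^{1/3}\Bigr)\ge2^{-k}
\]
for all $k\ge k_0$, with a finite random $k_0$. Define $\underline Z_0=0$, $\underline Z=2^{-k-1}$ on $[t_{k+1},t_k)$ for $k\ge k_0$, and $\underline Z=2^{-k_0}$ on $[t_{k_0},\infty)$. The last display shows that $\underline Z\le\Psi(\underline Z)\le Z^0$. By induction $\underline Z\le Z^n$ for all $n$. Hence $Z_t>0$ for all $t>0$.
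\end{proof}

\end{document}
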